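# How many subjects keep false positives scattered? Spurious sub-networks in vector-on-matrix regression with correlation-matrix outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Network-based methods for multimodal neuroimaging trust a dense block of predictors and connectome edges because false positives are expected to be scattered. We ask whether any collection of connectomes can meet this expectation, given that connectomes are correlation matrices. We consider signed edge-wise scores for independent Gaussian predictors unrelated to the outcome. Let $M$ be the largest standardized total over blocks formed by $s$ of $m$ predictors and a clique on $k$ of $n$ regions, and put $A=\log\binom ms$ and $B=\log\binom nk$. Independent scores would give $\mathbb EM\le\sqrt{2(A+B)}$.

We prove that *every* set of $D$ correlation matrices whose edges have standard deviation at least $\sigma$ and skewness bounded below gives
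$$\mathbb EM\gtrsim\sqrt{A+B}+\sigma B\sqrt{A/D},$$
provided $s\le m/2$, $k\le n/4$ and $\log(n/k)\le\min(k,1/\sigma)$. This order is optimal in an asymptotic regime with relatively small blocks, small $\sigma$ and $D\gg k^{4/3}\log k$. In that regime we also find the exact least value of $M$ among light-tailed populations with uncorrelated, mean-zero edges. White-noise connectomes attain it. They reach the independent level at an explicit sample size between $2\sigma^2AB$ and $8\sigma^2AB$. Below that size, when $A$ and $B$ are comparable, a single participant supplies a fixed share of the winning block's score.

## 1 Introduction

Multimodal neuroimaging studies record a vector of structural imaging (SI) measures and a functional connectivity (FC) matrix for each participant. Testing every SI measure against every FC edge produces millions of statistics, and network-based procedures gain power by pooling them (Zalesky et al., 2010). The MOAT method of Lu et al. (2023) pools at two levels. It looks for a set of predictors associated with a set of edges, and it requires those edges to form a dense sub-network. Its Lemma 1 says that false positives almost never have this form, under a random graph model in which they are scattered.

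An FC matrix, however, is positive semidefinite, so its edges cannot vary freely. One might still hope that some well-behaved population has scattered false positives. We therefore ask an extremal question. *Among all collections of $D$ correlation matrices with a given edge variability, how weak can the strongest false positive block be?*

Earlier work falls into two groups. The first treats arrays with independent entries, whose large-average submatrices are well understood (Sun and Nobel, 2013; Butucea and Ingster, 2013; Bhamidi et al., 2017). Such models have no subjects and no positivity constraint. The second treats sums of random rank-one tensors (Al-Ghattas et al., 2025; Chen and Sanz-Alonso, 2025). There the norm is determined up to constants as a Gaussian term plus a term produced by one observation. Our answer has the same two-term shape, but the lower bounds in those papers are for Gaussian data and do not exclude better-behaved outcomes. Separately, Zalesky et al. (2012) observed that correlation networks are inherently clustered. We know of no lower bound on false positive blocks that holds for all connectome data.

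The mechanism behind our bound is simple. Take one participant, draw one frame of Gaussian activity with that participant's correlation matrix, and keep the most active regions. Then take the predictors on which the same participant is most extreme. The resulting block has an elevated mean score, and enlarging the block in proportion to $m$ and $n$ does not dilute it.

This article makes three contributions. First, we prove a finite-sample lower bound for arbitrary fixed connectomes with bounds on edge variability and skewness, together with a version for thresholded graphs. Second, under growth conditions stated below, we show that the bound has the optimal order, and we find the exact optimum among light-tailed populations with uncorrelated, mean-zero edges. Third, for the optimal population, we locate the sample size at which the strongest block starts to depend on one participant. This size involves the *product* of the search complexities of the two levels.

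Section 2 states the results, Section 3 evaluates the critical sample size at typical dimensions, and Section 4 discusses limitations. All proofs are in the appendices.

## 2 Our results

### 2.1 Data structure and null model

For subjects $d=1,\dots,D$ we observe the following.

1. Predictors $x_{\ell d}$, $\ell=1,\dots,m$. These are independent $N(0,1)$ variables, independent of the outcomes, so every detected association is false.
2. Outcomes $Y^{(d)}$, which are $n\times n$ correlation matrices. We write $Y$ for the whole collection.

Standardize each edge $e=\{i,j\}$ across subjects to obtain $y_{ed}$, with $\sum_dy_{ed}=0$ and $\sum_dy_{ed}^2=D$. The association matrix has entries
$$z_{e\ell}=D^{-1/2}\sum_d x_{\ell d}\,y_{ed}.$$
This is the sample correlation multiplied by the norm of the centered predictor. Given $Y$, each entry is exactly $N(0,1)$.

For $\sigma>0$, $\kappa\ge1$ and $\rho\in[0,1]$, let $\mathcal Y(\sigma,\kappa,\rho)$ consist of the data sets in which every edge has

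- sample standard deviation at least $\sigma$, computed with divisor $D$;
- sample skewness $D^{-1}\sum_dy_{ed}^3\ge-\kappa$;
- all its values at most $\rho$.

The last condition is vacuous when $\rho=1$.

### 2.2 Multi-level blocks

A block $(S,V)$ consists of $s$ predictors and all $f=\binom k2$ edges on $k$ regions. Define
$$Z(S,V)=\frac1{\sqrt{sf}}\sum_{\ell\in S}\sum_{e\subset V}z_{e\ell},\qquad M=\max_{S,V}Z(S,V).$$
On such blocks, at fixed sizes, the MOAT criterion with signed scores is an increasing function of $Z$. Put
$$A=\log\binom ms,\qquad B=\log\binom nk,\qquad \Lambda=A+B,\qquad L=\log\frac nk.$$
Independent scores would give $\mathbb EM\le\sqrt{2\Lambda}$.

The score splits over subjects:
$$Z(S,V)=\sum_d g_d(S)h_d(V),\qquad g_d(S)=\frac1{\sqrt s}\sum_{\ell\in S}x_{\ell d},\qquad h_d(V)=\frac1{\sqrt{fD}}\sum_{e\subset V}y_{ed}.$$
We call $g_dh_d$ the contribution of subject $d$. Below, $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail. The positive constants $c,C$ are absolute in Section 2.3 and Appendix A. Elsewhere they may depend on the constants in the assumptions.

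### 2.3 Unavoidable false positive findings

The following deterministic lemma is where the lower bounds use positive semidefiniteness.

**Lemma 1 (Some subject has an extreme sub-network).** *Let $Y\in\mathcal Y(\sigma,\kappa,\rho)$. Let the integer $q\ge2$ and $t>0$ satisfy $J:=n\bar\Phi(t)/q\ge1$, and let $0\le\lambda\le\min\{\sigma t^2/(1+\rho)^2,\,1/\kappa\}$. Then some subject $d$ and some set $U$ of $q$ regions satisfy*
$$\binom q2^{-1}\Big|\sum_{e\subset U}y_{ed}\Big|\ \ge\ \frac{\lambda(1-\kappa\lambda)}{1+16/J^2}.$$

The proof thresholds a Gaussian vector, a rounding device used by Karger et al. (1998). Rothvoss (2014) used Gaussian rounding in a related way to reprove Lovett's (2016) theorem on low-rank sign matrices. Here the covariance is the subject's own connectome, and no rank condition is needed.

**Theorem 1 (Lower bound for every data set).** *Let $1\le s\le m/2$, $2\le k\le n/4$, $L\le k$ and $Y\in\mathcal Y(\sigma,\kappa,\rho)$. Write $\bar M=\mathbb E[M\mid Y]$.*

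*(a) We have*
$$\bar M\ \ge\ c\Big\{\sqrt\Lambda+\sqrt{A/D}\,\min(\sigma B,\,k/\kappa)\Big\},$$
*and $\mathbb P(|M-\bar M|\ge\varepsilon\bar M\mid Y)\le2e^{-c\varepsilon^2A}$ for every $\varepsilon>0$.*

*(b) If $k$, $m/s$ and $n/k$ tend to infinity and $\kappa\sigma L\to0$, then uniformly in $Y$,*
$$\bar M\ \ge\ \frac{2-o(1)}{(1+\rho)^2}\,\sigma B\sqrt{A/D}.$$

The proof is in Appendix A. The term $\sqrt\Lambda$ adapts the discrepancy argument of Erdős and Spencer (1974, Chapter 7). The second term is the one forced by positive semidefiniteness, and it survives thresholding.

**Corollary 1 (Thresholded graphs).** *Under the assumptions of Theorem 1, declare an association when $z_{e\ell}>\tau$. Put $p=\bar\Phi(\tau)$, $L'=\log(em/s)$ and $y_{\max}=\max_{e,d}|y_{ed}|$. If $D\ge4y_{\max}^2$, the expected largest density of false positives in a block is at least*
$$p+c\,\varphi(\tau)\min(\sigma L,1/\kappa)\sqrt{L'/D}-C\,y_{\max}^2L'/D.$$

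Note that $y_{\max}\le2/\sigma$. Fix $\sigma$, $\kappa$, $\tau$, the ratios $s/m$ and $k/n$, and a sufficiently large $D$. The excess over $p$ then stays above a positive constant as $m,n\to\infty$. For independent false positives it is at most $\sqrt{\Lambda/(2sf)}$, which tends to zero. No data set in the class reproduces that behavior.

### 2.4 The least attainable null level

For exact asymptotics we use the following regime.

**(R)** $k$, $m/s$ and $n/k$ tend to infinity, $\log(nD)=O(\log k)$, $\log k=o(A)$, $\sigma\log k\to0$, and $k^{4/3}\log k=o(D)$.

An example is $s=k$, $m=n=k^2$, $\sigma\asymp k^{-1/10}$ and $D\asymp k^{\gamma}$ with $\gamma>4/3$. The natural populations in which to expect scattered false positives are those with uncorrelated edges.

**(U)** The connectomes are i.i.d. Their edges are pairwise uncorrelated, with variance $\sigma^2$ and mean at most $\rho\in[0,1]$. Put $y^\circ_e=(Y_e-\mathbb EY_e)/\sigma$ and $\xi(V)=f^{-1/2}\sum_{e\subset V}y_e^\circ$. For a fixed $C_0$, all edges and all $k$-sets satisfy $\mathbb E\exp\{(y_e^\circ)^2/C_0\}\le2$ and $\mathbb E\,\xi(V)^4\le C_0$.

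A *white-noise connectome* has entries $Y_{ij}=\langle w_i,w_j\rangle$, with the $w_i$ independent and uniform on the unit sphere of $\mathbb R^T$. It is the sample correlation matrix of $n$ independent Gaussian series of length $T+1$. Independent copies satisfy (U) with $\sigma=T^{-1/2}$ and $\rho=0$.

Define
$$\Psi(\sigma)=\max_{0\le a\le A,\ 0\le b\le B}\Big\{\sqrt{2(\Lambda-a-b)}+2\sigma b\sqrt{a/D}\Big\}.\tag{1}$$
The search spends parts $a$ and $b$ of its complexity on one subject, and the remainder on all other subjects. This accounting resembles that of Derrida's (1985) generalized random energy model. Taking $(a,b)=(0,0)$ and $(A,B)$ shows that $\Psi\asymp\sqrt\Lambda+\sigma B\sqrt{A/D}$.

**Theorem 2 (Exact optimum).** *Assume (R).*

*(a) Every population satisfying (U) has $M\ge(1-o_P(1))\,\Psi\big(\sigma/(1+\rho)^2\big)$.*

*(b) White-noise connectomes have $M=(1+o_P(1))\,\Psi(\sigma)$.*

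Thus no population in (U) with mean-zero edges has asymptotically weaker false positive blocks than white noise. Combined with Theorem 1, this also answers the question for unrestricted data.

**Corollary 2 (Optimality over all data sets).** *Assume (R), with $\kappa$ fixed. Then*
$$\inf_{Y\in\mathcal Y(\sigma,\kappa,1)}\mathbb E[M\mid Y]\ \asymp\ \sqrt\Lambda+\sigma B\sqrt{A/D}.$$
*If also $D=o(\sigma^2B\min(A,B))$ and $\sigma\log k\le\rho\to0$, then the infimum over $\mathcal Y(\sigma,\kappa,\rho)$ equals $(2+o(1))\,\sigma B\sqrt{A/D}$.*

The proofs are in Appendices B and C.

### 2.5 Inference for an extracted block

Define a critical sample size $D_*$ and a share $\pi_*$ as follows.

| Range | $D_*$ | $\pi_*$ |
|---|---|---|
| $A\ge B$ | $2\sigma^2AB$ | $B/\Lambda$ |
| $B/3\le A\le B$ | $\sigma^2\Lambda^2/2$ | $1/2$ |
| $A\le B/3$ | $8\sigma^2A(\sqrt\Lambda-\sqrt A)^2$ | $\sqrt{A/\Lambda}$ |

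In all three cases $2\sigma^2AB\le D_*\le8\sigma^2AB$.

**Theorem 3 (Transition to one participant).** *We have $\Psi(\sigma)=\sqrt{2\Lambda}$ if $D\ge D_*$. If $D<D_*$, then*
$$\Psi(\sigma)\ge\sqrt{2\Lambda}\,\big\{1+\pi_*\big(\sqrt{D_*/D}-1\big)\big\}.$$
*Now assume (R) with white-noise connectomes, and consider the contributions to the block attaining $M$.*

*(a) If $\liminf D/D_*>1$, the largest absolute contribution is $o_P(M)$.*

*(b) If $\limsup D/D_*<1$, one subject contributes at least*
$$\Big\{1-(1-\pi_*)\frac{\sqrt{2\Lambda}}{\Psi(\sigma)}-o_P(1)\Big\}M\ \ge\ (\pi_*-o_P(1))M,$$
*and the largest absolute contribution of any other subject is $o_P(M)$.*

The proof is in Appendix C. When $A=B$, the largest share jumps from zero to at least one half as $D$ falls through $D_*$. When $D\ll\sigma^2B\min(A,B)$, one participant supplies asymptotically the whole score.

These results do not invalidate permutation tests of the global null, which adapt to the higher level of $M$. They also point to a remedy. Given $Y$, the studentized score $Z(S,V)/\|h(V)\|$ is standard normal whenever $h(V)\neq0$. For every data set, its maximum therefore exceeds $\sqrt{2\Lambda+2\log(1/\alpha)}$ with probability at most $\alpha$. The denominator is computed from the subject-level connectomes.

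## 3 Study of the critical sample size at connectome scales

The table evaluates $D_*$ at the illustrative value $\sigma=0.2$. The first row uses the dimensions of the UK Biobank block reported by Lu et al. (2023). The second describes a hypothetical high-throughput study.

| $(m,s)$ | $(n,k)$ | $A$ | $B$ | $D_*$ |
|---|---|---|---|---|
| $(105,23)$ | $(246,79)$ | 53 | 152 | about 830 |
| $(10^4,50)$ | $(450,50)$ | 312 | 154 | about 3,800 |

These are plug-in values of an asymptotic formula, and we have run no simulations. The formula is crude when $m/s$ or $n/k$ is small, so the values indicate scale only. The UK Biobank sample of 4,242 is well above the first value, and our results give no reason to doubt that finding.

## 4 Discussion

Scattered false positives depend on the sample size as well as on the population. For correlation-matrix outcomes, the two levels of the search reinforce each other within a single participant. In regime (R), with comparable complexities at the two levels, even the most favorable population needs order $\sigma^2\log\binom ms\log\binom nk$ subjects before the independent level is reached.

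Our results concern signed scores and one-sided thresholds, with the identity link and no confounders. We have not treated two-sided $p$-values. The results describe the exact maximum, which a greedy algorithm may miss. For arbitrary data sets with $D$ near or above $D_*$, we have determined the optimal order but not the constant. We also do not know whether the factor $(1+\rho)^{-2}$ can be removed.

## Appendix A. Proofs for Section 2.3

For edge weights $w$, write $w(V)=\sum_{e\subset V}w_e$. Let $\mu(N,j)$ be the expected average of the $j$ largest among $N$ independent standard normals. Splitting the variables into $j$ groups gives a lower bound on $\mu$, and the Gaussian maximal inequality gives an upper bound. Together they yield
$$\mu(N,j)\ge c\sqrt{\log(eN/j)}\quad(j\le N/2),\qquad \mu(N,j)\sim\sqrt{2\log(N/j)}\quad(N/j\to\infty).$$
Optimizing over $S$ for a fixed $V$ gives
$$\bar M\ge\sqrt s\,\mu(m,s)\max_V\|h(V)\|\ge c\sqrt A\,\max_V\|h(V)\|.\tag{2}$$

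**Lemma 2 (Smaller sets).** *If $2\le q\le n/2$ and $|V|\le q$, then $|w(V)|\le16\max_{|U|=q}|w(U)|$.*

*Proof.* Call the maximum $H$. We may assume $2\le v:=|V|<q$. Let $\alpha,\beta,\gamma$ be the average weights inside $V$, between $V$ and its complement, and inside the complement. Average over the $q$-sets having exactly $j\le v$ regions in $V$. This gives
$$\Big|G(j)+\gamma\tbinom{q-j}2\Big|\le H,\qquad G(j):=\alpha\tbinom j2+\beta j(q-j).$$
The case $j=0$ gives $|\gamma|\binom q2\le H$, so $|G(j)|\le2H$. For $j=\lfloor v/2\rfloor\ge v/3$,
$$(q-j)\frac{G(v)}v-(q-v)\frac{G(j)}j=\frac\alpha2(q-1)(v-j).$$
Hence $|\alpha|v/4\le8H/v$, and $|w(V)|=|\alpha|\binom v2\le16H$. ∎

### A.1 Proof of Lemma 1

Let $P(r)$ be the probability that two standard normals with correlation $r$ both exceed $t$, and let $\varphi_r$ be their joint density. Plackett's (1954) identity states that $P'(r)=\varphi_r(t,t)$. Integrating
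$$\varphi_r(t+u,t+v)\le\varphi_r(t,t)\,e^{-t(u+v)/(1+r)}$$
over $u,v>0$ gives the bound $P(r)\le(1+r)^2\varphi_r(t,t)/t^2$ of Savage (1962). Thus $(\log P)'\ge t^2/(1+\rho)^2$ on $(-1,\rho)$.

Fix an edge $e$. By the choice of $\lambda$,
$$P(Y_e^{(d)})=e^{\lambda y_{ed}}\,\omega(y_{ed}),$$
where $\omega$ is nonnegative and nondecreasing on $[\min_dy_{ed},\max_dy_{ed}]$.

Put $\beta=\lambda(1-\kappa\lambda)\in[0,1/4]$. The inequality $ve^{\lambda v}\ge v+\lambda v^2+\lambda^2v^3/2$ holds for every real $v$. Applying it to $v=y_{ed}-\beta$ gives
$$\frac1D\sum_d(y_{ed}-\beta)e^{\lambda(y_{ed}-\beta)}\ge-\beta+\lambda-\frac{\lambda^2}2(\kappa+3\beta+\beta^3)\ge\frac{\lambda^2}2(\kappa-1)\ge0.$$
In particular, $\beta$ lies in the domain of $\omega$. Since $(y-\beta)\{\omega(y)-\omega(\beta)\}\ge0$, we conclude that
$$\sum_d(y_{ed}-\beta)\,P(Y_e^{(d)})\ge0.\tag{3}$$

Now choose $d$ uniformly, draw $\zeta\sim N(0,Y^{(d)})$, and let $W=\{i:\zeta_i>t\}$. Summing (3) over edges gives
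$$\mathbb E\sum_{e\subset W}y_{ed}\ge\beta\,\mathbb E\tbinom{|W|}2.$$
Let $H$ be the maximum over $d$ and $U$ of the left side in Lemma 1. Use averaging over $q$-subsets when $|W|\ge q$, and Lemma 2 otherwise. In both cases,
$$\sum_{e\subset W}y_{ed}\le H\tbinom{|W|}2+16H\tbinom q2.$$
Finally, $\mathbb E|W|=Jq$, so Jensen's inequality gives $\mathbb E\binom{|W|}2\ge J^2\binom q2$. Therefore $\beta\le H(1+16/J^2)$. ∎

### A.2 Proof of Theorem 1

We work conditionally on $Y$, and use $kL\le B\le k(L+1)\le2kL$.

**The second term.** Apply Lemma 1 with $q=k$, $\bar\Phi(t)=k/n$ and $\lambda=\min(\sigma t^2/4,\,1/(2\kappa))$. Since $t^2\ge cL$, we obtain $d$ and $U$ with
$$H:=f^{-1}\Big|\sum_{e\subset U}y_{ed}\Big|\ge c\min(\sigma L,1/\kappa).\tag{4}$$
As $\|h(U)\|\ge H\sqrt{f/D}$, inequality (2) gives the second term of (a).

For (b), take instead $t^2=(2-\varepsilon)L$ and $\lambda=\sigma t^2/(1+\rho)^2$. Then $J\to\infty$ and $\kappa\lambda\to0$. In (2), use $\sqrt s\,\mu(m,s)\sim\sqrt{2A}$, $\sqrt f\sim k/\sqrt2$ and $kL\sim B$, and let $\varepsilon\to0$.

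**The term $\sqrt A$.** Keep each region of a fixed $k$-set independently with probability $1/2$, obtaining a set $W$. The vector $\sum_{e\subset W}y_{e\cdot}\in\mathbb R^D$ is a polynomial in $k$ independent signs, with degree-two coefficients $y_{e\cdot}/4$. Its expected squared norm is therefore at least $fD/16$. Apply Lemma 2 in the direction of a realization at least this long. We obtain $\max_V\|h(V)\|\ge1/64$, and (2) gives $\bar M\ge c\sqrt A$.

**The term $\sqrt B$.** Fix $S$ and put $z_e=s^{-1/2}\sum_{\ell\in S}z_{e\ell}$, which is standard normal. Let $j=\max(1,\lfloor L/4\rfloor)$ and $r=\lfloor k/(2j)\rfloor\ge1$. Choose $j$ disjoint groups of $r$ regions, with union $I$.

Call $v\notin I$ *good* if $\sum_{i\in I}|z_{iv}|\ge jr/20$. If more than half of the regions outside $I$ are not good, then more than a quarter of these entries satisfy $|z_{iv}|<0.1$. By Markov's inequality this has probability at most $0.32$. So with probability at least $2/3$ there are at least $n/3$ good regions. Fix such an outcome.

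Assign independent uniform signs $\epsilon_i$ to $I$. By the Paley–Zygmund inequality, a Rademacher sum is at least half its standard deviation with probability at least $3/32>e^{-3}$. Apply this in each group, followed by Cauchy–Schwarz. For each good $v$,
$$\mathbb P_\epsilon\Big(\sum_{i\in I}\epsilon_iz_{iv}\ge j\sqrt r/40\Big)\ge e^{-3j}.$$
Since $ne^{-3j}\ge ck$, some choice of signs makes this event hold throughout a set $W$ of good regions with $ck\le|W|\le k/2$. Writing $I_\pm$ for the two sign classes,
$$z(I_+\cup W)-z(I_+)-z(I_-\cup W)+z(I_-)=\sum_{v\in W}\sum_{i\in I}\epsilon_iz_{iv}\ge ck\sqrt{kL}.$$
Lemma 2 now gives $\mathbb E\max_V|Z(S,V)|\ge c\sqrt B$. On the other hand, symmetry and (2) give
$$\mathbb E\max_V|Z(S,V)|\le\max_V\|h(V)\|+2\bar M\le C\bar M.$$

**Concentration.** As a function of the predictors, $M$ is Lipschitz with constant $\max_V\|h(V)\|$. By (2), this is at most $C\bar M/\sqrt A$. Gaussian concentration completes the proof. ∎

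### A.3 Proof of Corollary 1

Take $d$ and $U$ from (4), and let $\epsilon$ be the sign of the sum there. Let $S$ consist of the $s$ predictors with the largest $\epsilon x_{\ell d}$. Given $x_{\cdot d}$, the score $z_{e\ell}$ has law $N(x_{\ell d}u,\,1-u^2)$, where $u=y_{ed}/\sqrt D$ and $|u|\le1/2$. Taylor's theorem in the mean and the variance gives
$$\mathbb P(z_{e\ell}>\tau\mid x_{\cdot d})\ge p+\varphi(\tau)x_{\ell d}u-C(1+x_{\ell d}^2)u^2.$$
Average this over the block. The expected average of $\epsilon x_{\ell d}$ on $S$ is $\mu(m,s)\ge c\sqrt{L'}$. The expected average of $x_{\ell d}^2$ on $S$ is at most $4\log(\sqrt2\,m/s)$, by Jensen's inequality applied to $e^{x^2/4}$. The claim follows. ∎

## Appendix B. Proof of Theorem 2(a)

Under (R), we have $A\sim s\log(m/s)$, $B\sim kL$, $B=o(D)$ and $\log D=o(\min(A,B))$. "With high probability" means with probability tending to one. We use Hoeffding's and Bernstein's inequalities in their standard forms (Vershynin, 2018, Chapter 2).

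### B.1 Sample standardization

Put $\delta=C\sqrt{\log k/D}$. By union bounds, the following hold with high probability for all $e,e',d$:
$$|y^\circ_{ed}|\le C\sqrt{\log k},\qquad\Big|\frac1D\sum_dy^\circ_{ed}\Big|\le\delta,\qquad\Big|\frac1D\sum_dy^\circ_{ed}y^\circ_{e'd}-\mathbf 1_{e=e'}\Big|\le\delta.$$
Hoeffding's inequality, applied after clipping at $C\sqrt{\log k}$, also shows that all sample third moments are within $o(1)$ of their population values. Consequently, with high probability:

- all sample standard deviations equal $(1+o(1))\sigma$;
- all sample skewnesses equal $\mathbb E(y_e^\circ)^3+o(1)$, and so are bounded;
- all edge values are at most $\rho+C\sigma\sqrt{\log k}=\rho+o(1)$.

Let $\Pi$ denote centering in $\mathbb R^D$, and put $h^\circ_d(V)=\xi_d(V)/\sqrt D$. We have $y_{e\cdot}=c_e\Pi y^\circ_{e\cdot}$ with $|c_e-1|\le C\delta$. Hence, uniformly in $V$,
$$\|h(V)-\Pi h^\circ(V)\|^2\le\frac1{fD}\Big\|\sum_{e\subset V}(c_e-1)y^\circ_{e\cdot}\Big\|^2\le C\delta^2(1+f\delta)=o(1).\tag{5}$$
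The last step uses $k^{4/3}\log k=o(D)$.

### B.2 Separation of cliques

Fix $\varepsilon>0$. We claim that, with high probability, all $d_0,V,V'$ satisfy
$$\sum_{d\ne d_0}h_d(V)^2\ge1-\varepsilon,\qquad\sum_{d\ne d_0}\{h_d(V)-h_d(V')\}^2\ge2\Big(1-\frac{|V\cap V'|}k\Big)-2\varepsilon.\tag{6}$$
By (U), $\xi(V)$ has variance one, and $\xi(V)-\xi(V')$ has variance
$$2-2\tbinom{|V\cap V'|}2/f\ \ge\ 2(1-|V\cap V'|/k).$$
Both variables have bounded fourth moments.

A sample variance is a U-statistic whose kernel $G$ is nonnegative, so $\mathbb Ee^{-\theta G}\le\exp(-\theta\mathbb EG+\theta^2\mathbb EG^2/2)$ for $\theta\ge0$. Hoeffding (1963) represents it as an average of means of independent kernel values. It follows that each sample variance on the $D-1$ remaining subjects falls $\varepsilon/2$ below its expectation with probability at most $e^{-c\varepsilon^2D}$.

There are at most $2De^{2B}$ such events, and $B=o(D)$. A sum of squares about any center is at least the sum about the sample mean, so the required bounds hold for $\Pi h^\circ$. Inequality (5) transfers them to $h$, proving (6).

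### B.3 The lower bound

Fix $Y$ with the properties above, and put $\sigma'=\sigma/(1+\rho)^2$. Fix a small $\eta>0$. Take $\alpha,\beta\in[\eta,1-\eta]$, and set $a=\alpha A$ and $b=\beta B$. All estimates below are uniform in $\alpha$ and $\beta$.

Apply Lemma 1 with $q=\lceil k(n/k)^{1-\beta}\rceil$, choosing $t$ as in the proof of Theorem 1(b). We obtain a subject $d_0$, a sign $\epsilon$ and a set $U$ of $q$ regions on which $\epsilon y_{ed_0}$ averages at least $(2-o(1))\sigma'\beta L$. Let $Q$ consist of the $\lceil s(m/s)^{1-\alpha}\rceil$ predictors with the largest $\epsilon x_{\ell d_0}$.

Restrict the search to $S\subset Q$ and $V\subset U$, and condition on $x_{\cdot d_0}$. Write $Z=\nu+Z'$, where $\nu=g_{d_0}h_{d_0}$ is now deterministic. Let $\bar\nu$ be its average over the restricted blocks. Taking expectation over $x_{\cdot d_0}$ gives
$$\mathbb E\bar\nu\ge(1-o(1))\sqrt{2\alpha A}\cdot2\sigma'\beta L\sqrt{f/D}=(2-o(1))\,\sigma'b\sqrt{a/D}.\tag{7}$$

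Consider two blocks with overlaps $u=|S\cap S'|/s$ and $v=|V\cap V'|/k$. Let $h$ and $h'$ be their clique vectors with coordinate $d_0$ deleted. By (6), the corresponding increment of $Z'$ has variance
$$u\|h-h'\|^2+(1-u)(\|h\|^2+\|h'\|^2)\ge2(1-uv)-2\varepsilon.$$
We compare $Z'$ with the additive field
$$Z_0(S,V)=\sqrt{\frac ws}\sum_{\ell\in S}\zeta_\ell+\sqrt{\frac{1-w}k}\sum_{i\in V}\zeta'_i,\qquad w=\frac{A-a}{\Lambda-a-b},$$
where all the $\zeta_\ell$ and $\zeta'_i$ are independent standard normals. Its increment has variance $2\{1-wu-(1-w)v\}\le2(1-uv)$.

Add an independent $N(0,\varepsilon)$ variable to each value of $Z'$. The increments of the resulting field dominate those of $Z_0$, and the addition raises an expected maximum by at most $\sqrt{2\varepsilon\Lambda}$.

The Sudakov–Fernique inequality states that, of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum (Vitale, 2000; Adler and Taylor, 2007, Theorem 2.2.3). Therefore
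$$\mathbb E\max(\nu+Z')\ge\mathbb E\max(\nu+Z_0)-\sqrt{2\varepsilon\Lambda}\ge\bar\nu+\mathbb E\max Z_0-\sqrt{2\varepsilon\Lambda}.$$
The last step evaluates $\nu$ at the maximizer of $Z_0$, which is uniform over the restricted blocks. The asymptotics of $\mu(N,j)$ give
$$\mathbb E\max Z_0\sim\sqrt{2w(A-a)}+\sqrt{2(1-w)(B-b)}=\sqrt{2(\Lambda-a-b)}.$$

Combine this with (7). Restricting $\alpha$ and $\beta$ to $[\eta,1-\eta]$ changes the maximum in (1) by $O(\sqrt\eta)\Psi(\sigma')$. Letting $\varepsilon$ and $\eta$ tend to zero gives $\bar M\ge(1-o_P(1))\Psi(\sigma')$. Since $A\to\infty$, the concentration bound in Theorem 1 finishes the proof. ∎

## Appendix C. White-noise connectomes

### C.1 Moment bounds

For one subject, put $W_I=\sum_{i\in I}w_i$ and $R=(T/k)\|W_V\|^2$. Then
$$\xi(V)=\frac{R-T}{\chi},\qquad\chi=\sqrt{2T(k-1)/k}.$$
A uniform unit vector satisfies $\mathbb Ee^{\langle v,w_i\rangle}\le e^{\|v\|^2/(2T)}$. Writing the exponential of a squared norm as a Gaussian integral gives
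$$\mathbb Ee^{\theta R}\le(1-2\theta)^{-T/2}\qquad(0\le\theta<1/2).\tag{8}$$
For a uniformly random subset $I\subset V$, we have $R-T=(4T/k)\,\mathbb E_I\langle W_I,W_{V\setminus I}\rangle$. Apply Jensen's inequality, integrate over the vectors outside $I$, and use (8) for $I$ together with $|I||V\setminus I|\le k^2/4$. This gives
$$\mathbb Ee^{\theta(R-T)}\le(1-4\theta^2)^{-T/2}\qquad(|\theta|<1/2).$$
Consequently,
$$\mathbb P(|R-T|\ge x)\le2\exp\{-c\min(x^2/T,\,x)\}.\tag{9}$$
Thus $\xi(V)$ is uniformly sub-exponential. The edges are pairwise independent and symmetric, and $\sqrt T\,Y_e$ is uniformly sub-Gaussian. Hence (U) holds with $\rho=0$, and Theorem 2(a) supplies the lower bound in Theorem 2(b).

### C.2 The upper bound in Theorem 2(b)

Bernstein's inequality and $B=o(D)$ give $\max_V|D^{-1}\sum_d\xi_d(V)|=o_P(1)$. Together with (5), this shows that $\max_V\|h(V)-h^\circ(V)\|=o_P(1)$.

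Fix a small $\varepsilon>0$ and put $\theta=1-4\varepsilon$. Choose a constant $K\ge2$ with $e^{-\theta K/2}(1-\theta)^{-1/2}\le e^{-1}$. Define
$$b_d(V)=\tfrac12(R_d-KT)_+,\qquad b=\sum_db_d,\qquad\gamma=\frac2{\chi\sqrt D}\sim\sigma\sqrt{2/D},\qquad\tilde h_d=h_d-\gamma b_d.$$
By (8), $\mathbb Ee^{\theta b_d}\le1+e^{-T}$. Since $T\gg\log D$, we get $\mathbb Ee^{\theta b}\le2$ for large $k$.

Up to a uniform $o_P(1)$ error in Euclidean norm, $\tilde h$ has coordinates $\{\min(R_d,KT)-T\}/(\chi\sqrt D)$. By (9), the variable $\{\min(R_d,KT)-T\}/\chi$ is sub-Gaussian with a constant depending only on $K$. Its second moment is at most one. Bernstein's inequality and union bounds therefore show that, with high probability, all $V$ satisfy
$$\|\tilde h(V)\|^2\le1+\varepsilon,\qquad\max_d|\tilde h_d(V)|\le\varepsilon.\tag{10}$$

For a given block, let $u=\langle g,\tilde h\rangle$. Let $g_{(1)}\ge g_{(2)}$ be the two largest values of $|g_d|$, and put $a=(g_{(1)}^2+g_{(2)}^2)/2$. Given $Y$ satisfying (10), each Gaussian vector $(u,g_d,g_{d'})$ with $d\ne d'$ has covariance norm at most $1+3\varepsilon$. Summing its Gaussian integral over pairs gives
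$$\mathbb E\big[e^{\theta(u^2/2+a)}\mid Y\big]\le C_\varepsilon D^2.$$
Now $a$ depends only on $S$ and the predictors, while $b$ depends only on $V$ and $Y$. Apply Markov's inequality with union bounds over $(S,V)$, over $S$, and over $V$. With high probability, every block satisfies
$$u^2/2+a+b\le(1+C\varepsilon)\Lambda,\qquad a\le(1+C\varepsilon)A,\qquad b\le(1+C\varepsilon)B.$$

Hence $(a',b')=(a,b)/(1+C\varepsilon)$ is feasible in (1). Writing $F$ for the objective there,
$$Z=u+\gamma\sum_dg_db_d\le|u|+\gamma b\,g_{(1)}\le|u|+\gamma b\sqrt{2a}\le(1+C'\varepsilon)F(a',b').\tag{11}$$
Since $F\le\Psi(\sigma)$ and $\varepsilon$ is arbitrary, the proof is complete. ∎

### C.3 Proof of Corollary 2

The lower bounds follow from Theorem 1. For the upper bounds, take white noise with $T=\lfloor(1-\varepsilon)/\sigma^2\rfloor$. By Appendix B.1, the data lie in $\mathcal Y(\sigma,1,\sigma\log k)$ with high probability. Theorem 2(b) and the concentration in Theorem 1 give $\bar M=(1+o_P(1))\Psi(T^{-1/2})$, so a suitable data set exists. Let $\varepsilon\to0$. For the second statement, note that $D=o(\sigma^2B\min(A,B))$ implies $\Psi(\sigma)\sim2\sigma B\sqrt{A/D}$. ∎

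### C.4 Proof of Theorem 3

**The critical size.** Put $r=\sqrt{\Lambda-a-b}$. For $(a,b)\ne(0,0)$, we have $F(a,b)>\sqrt{2\Lambda}$ exactly when $D<2\sigma^2G^2$, where $G=b\sqrt a/(\sqrt\Lambda-r)$. The identities
$$(\Lambda-b)(\sqrt\Lambda-r)^2-ab=(\Lambda-b-r\sqrt\Lambda)^2,$$
$$2(\sqrt\Lambda-\sqrt a)(\sqrt\Lambda-r)-b=(\sqrt\Lambda-\sqrt a-r)^2$$
give $G^2\le b(\Lambda-b)$ and $G\le2\sqrt a(\sqrt\Lambda-\sqrt a)$.

Use the first bound in the first two ranges of the table, and the second bound in the third range. Their maxima are attained at the feasible points
$$(a_*,b_*)=(AB/\Lambda,\ B),\qquad(\Lambda/4,\ \Lambda/2),\qquad\big(A,\ 2\sqrt A(\sqrt\Lambda-\sqrt A)\big),$$
respectively. This proves the formula for $D_*$. At each of these points, $r=(1-\pi_*)\sqrt\Lambda$.

Write $F=F_1+F_2$ for the two terms in (1), and put $\tau=\sqrt{D/D_*}$. The objective at sample size $D_*$ is $F_1+\tau F_2$. Thus
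$$F_1+\tau F_2\le\sqrt{2\Lambda},\quad\text{with equality at }(a_*,b_*).\tag{12}$$
Evaluating $F$ at $(a_*,b_*)$ gives the stated lower bound on $\Psi$.

**Contributions.** Apply Appendix C.2 to the maximizing block. Let $\eta$ denote any quantity that tends to zero in probability when first $k\to\infty$ and then $\varepsilon\to0$. By Theorem 2(b), each inequality in (11) is tight up to $\eta\Psi$, and $F(a',b')\ge(1-\eta)\Psi$.

Put $P=\gamma b\sqrt{2a}$, so that $P\le C\Psi$. Tightness gives
$$(\gamma b\,g_{(2)})^2=P^2-(\gamma b\,g_{(1)})^2\le\eta\Psi^2.$$
Let $\hat d$ maximize $|g_d|$. Then $\gamma\sum_{d\ne\hat d}|g_d|b_d\le\eta\Psi$. By (10), also $\max_d|g_d\tilde h_d|\le C\varepsilon\Psi$. It follows that subject $\hat d$ contributes $F_2(a',b')+\eta\Psi$, and every other absolute contribution is at most $\eta\Psi$.

In case (a), $\Psi=\sqrt{2\Lambda}$ and $\tau$ is bounded away from one from above. At $(a',b')$, subtracting $F_1+F_2\ge(1-\eta)\sqrt{2\Lambda}$ from (12) gives $(\tau-1)F_2\le\eta\Psi$. This proves (a).

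In case (b), $\tau$ is bounded away from one from below. Subtract $\tau$ times the inequality $F(a',b')\ge F(a_*,b_*)-\eta\Psi$ from (12), and divide by $1-\tau$. This gives
$$F_1(a',b')\le F_1(a_*,b_*)+\eta\Psi=(1-\pi_*)\sqrt{2\Lambda}+\eta\Psi.$$
Subject $\hat d$ therefore contributes at least $\Psi-(1-\pi_*)\sqrt{2\Lambda}-\eta\Psi$. The contributions do not depend on $\varepsilon$, and $M\sim\Psi$ in probability, so (b) follows. ∎
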